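\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{The Sharp H\"older Exponent of $Z$ in Degenerate Forward-Backward Systems, with an Application to the Extended HJB Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: When a running cost depends on the component $Z$ of a backward stochastic differential equation (BSDE), the viscosity theory of the extended Hamilton-Jacobi-Bellman (HJB) equation needs $Z$ to be a continuous function of the state. Xu and Yang (2022) secure this by assuming continuously differentiable data. We determine how far that assumption can be relaxed on the H\"older scale, with no nondegeneracy condition. Suppose the forward coefficients are Lipschitz and have parabolic smoothness of order $k\ge1$, the terminal function and generator are $\beta$-H\"older in the state, and the generator is Lipschitz in $(y,z)$. If $\beta>1/(k+1)$, then before the terminal time $Z$ is a locally H\"older function of the state, with exponent $\beta-1/(k+1)$. This holds in every dimension and for systems. A time-homogeneous example in dimension four shows that the exponent is optimal and that continuity can fail whenever $\beta\le1/(k+1)$. For Lipschitz data the optimal exponent is $1/2$. As an application, the extended HJB equation characterizes the equilibria among feedbacks with Lipschitz closed-loop dynamics when $k=1$, $\beta>1/2$, the control set is compact and deviations create no new noise directions.

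\section{Introduction}

We consider the cost functional
\begin{equation}\label{cost}
J(t,x;u(\cdot))=\E\Big[\int_t^Tf(s,X_s,Y_s,Z_s,u_s)\dd s+G(X_T)\Big],
\end{equation}
where the state solves the forward-backward system
\begin{equation}\label{state}
\begin{cases}
\dd X_s=\mu(s,X_s,u_s)\dd s+\sigma(s,X_s,u_s)\dd B_s,&X_t=x,\\
\dd Y_s=-h(s,X_s,Y_s,Z_s,u_s)\dd s+Z_s\dd B_s,&Y_T=\Phi(X_T).
\end{cases}
\end{equation}
For a feedback $u^*$, put $v(t,x)=J(t,x;u^*)$ and $g(t,x)=Y_t^{t,x,u^*}$. Xu and Yang (2022) associate with this pair the extended HJB equation
\begin{equation}\label{ehjb}
\begin{cases}
\inf_{u\in U}\{\D^uv+f(t,x,g,\partial_xg\,\sigma(t,x,u),u)\}=0,&v(T,\cdot)=G,\\
\D^*g+h^*(t,x,g,\partial_xg\,\sigma^*)=0,&g(T,\cdot)=\Phi.
\end{cases}
\end{equation}
Here gradients are rows, $\D^uw=\partial_tw+\partial_xw\,\mu+\frac12\mathrm{tr}(\sigma\sigma^\top\partial_{xx}w)$, and a star means that $u=u^*(t,x)$.

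The first equation contains the gradient of the second unknown, and the usual viscosity theory requires this term to be continuous. Xu and Yang therefore assume that $\mu^*,\sigma^*,h^*,\Phi$ have bounded continuous derivatives (their Assumption 3). They regard this as close to a Lipschitz condition, since Lipschitz functions are differentiable almost everywhere. However, a degenerate diffusion can remain in a null set. This leaves the question of how much regularity the continuity of $\partial_xg\,\sigma^*$ really requires.

The continuity of $Z$ is classical for differentiable data (Pardoux and Peng 1992, Ma and Zhang 2002) and for uniformly elliptic diffusions (Ma and Zhang 2002). Crisan and Delarue (2012) treat smooth degenerate vector fields under the UFG condition on their Lie brackets. For Lipschitz degenerate coefficients, Zhang (2004) proves regularity of $Z$ in an integrated $L^2$ sense, and Fuhrman and Tessitore (2005) represent $Z$ by a measurable generalized directional gradient.

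The closest work is Zhang (2005). For one-dimensional equations with $C^1$ forward coefficients and a generator linear in $z$, he allows discontinuous terminal functions and shows that $Z$ is continuous except at one stopping time. His Example 1 shows that $\partial_xg\,\sigma$ can blow up when a time-dependent volatility is switched off. Higher dimensions and generators nonlinear in $z$ are left open there.

This paper has three main results. The number $k\ge1$ measures the smoothness of the forward coefficients (Assumption \ref{A2}). The case $k=1$ means that they are Lipschitz in $x$ and that $\sigma$ is $1/2$-H\"older in $t$. The functions $\Phi$ and $h$ are $\beta$-H\"older in $x$, and $h$ is Lipschitz in $(y,z)$. Set
\[
\theta=\beta-\frac1{k+1}.
\]

(\textbf{i}) If $\theta>0$, then $Z_s=\zeta(s,X_s)$, where $\zeta$ is continuous for $t<T$ and locally $\theta$-H\"older in $x$ (Theorem \ref{T1}). The function $\zeta$ is the derivative of $g$ along the noise at every point, even where $\partial_xg$ does not exist. The dimensions of $X$, $Y$ and $B$ are arbitrary.

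(\textbf{ii}) For every $k$ and $\beta$ there is a linear, time-homogeneous example in $\R^4$ in which the exponent $\theta$ cannot be improved at any time $t<T$. If $\theta\le0$, it admits no continuous $\zeta$ (Theorem \ref{T2}). Even $C^\infty$ forward coefficients and a Lipschitz $\Phi$ need not make $\zeta$ Lipschitz.

(\textbf{iii}) Let $Y$ be scalar and $U$ compact, and let $f,G$ be continuous with quadratic growth. Suppose that the constant-control and closed-loop coefficients have $k=1$ and $\beta>1/2$, and that $\sigma=\sigma^*\Lambda$ with $\Lambda$ bounded and continuous. Then a continuous feedback $u^*$ is an equilibrium if and only if $(v,g)$ is a componentwise viscosity solution of \eqref{ehjb}, and this solution is then unique. The statement fails for $\beta=1/2$ (Theorem \ref{T3}).

The proof of (i) uses an approximate Bismut formula whose weights do not depend on the coefficients or on the starting state. The formulas for two different equations can therefore be subtracted. Several ingredients come from earlier work. The Gram matrix of iterated integrals goes back to Kusuoka and Stroock (1987). Integration by parts up to a small gradient term is the device of Hairer and Mattingly (2006). Balancing a short-time error against smoothing is in the spirit of Fournier and Printems (2010).

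Section 2 proves the regularity theorem and Section 3 proves its optimality. Section 4 treats the extended HJB equation. Section 5 gives two examples on the scope of that application, and Section 6 concludes.

\section{A Degenerate Forward-Backward Framework}

In this section and the next, \eqref{state} has no control. The Brownian motion $B$ is $m$-dimensional and generates the filtration. The processes $X,Y,Z$ take values in $\R^d,\R^n,\R^{n\times m}$. We write $\sigma_j$ for the $j$th column of $\sigma$ and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$.

\begin{assumption}\label{A1}
The functions $\mu,\sigma,h,\Phi$ are continuous. For some $c>0$ and $\beta\in(0,1]$,
\begin{gather*}
|\mu(t,x)-\mu(t,x')|+|\sigma(t,x)-\sigma(t,x')|\le c|x-x'|,\\
|\Phi(x)-\Phi(x')|+|h(t,x,y,z)-h(t,x',y',z')|\le c\big(|x-x'|^\beta+|y-y'|+|z-z'|\big).
\end{gather*}
\end{assumption}

By the standard $L^2$ estimates (El Karoui, Peng and Quenez 1997), the system has a unique solution, which depends continuously on $(t,x)$. The function $g(t,x)=Y_t^{t,x}$ is continuous, has linear growth and is $\beta$-H\"older in $x$. Moreover $Y_s=g(s,X_s)$.

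For $a\ge0$, we say that a Borel function $\varphi$ belongs to $\cC^a$ if, for some constants $c,q$,
\[
\Big|\varphi(t+s,x+y)-\sum_{2i+|\nu|<a}\varphi_{i\nu}(t,x)s^iy^\nu\Big|\le c(1+|x|+|y|)^q(\sqrt s+|y|)^a
\]
whenever $0\le t\le t+s\le T$, with Borel coefficients satisfying $|\varphi_{i\nu}(t,x)|\le c(1+|x|)^q$. These classes decrease with $a$, and $\cC^0$ only requires polynomial growth.

\begin{assumption}\label{A2}
For a real number $k\ge1$, we have $\sigma\in\cC^k$, $\ \mu,\partial_x\sigma\in\cC^{k-1}$ and $\partial_x\mu\in\cC^{(k-2)^+}$. The derivatives are versions of the weak derivatives.
\end{assumption}

For $k=1$ this adds to Assumption \ref{A1} only that $|\sigma(t+s,x)-\sigma(t,x)|\le c(1+|x|)^q\sqrt s$. For time-homogeneous coefficients and integer $k$, bounded derivatives of orders $1,\dots,k$ suffice.

\begin{definition}\label{D1}
A continuous function $\nabla_\sigma w$ on $[0,T)\times\R^d$ is the \emph{derivative of $w$ along $\sigma$} if
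\begin{equation}\label{lie}
w(t,y_1)-w(t,y_0)=\int_0^1\nabla_\sigma w(t,y_r)\,\xi\dd r
\end{equation}
for every $t<T$, every $\xi\in\R^m$ and every solution of $\dot y_r=\sigma(t,y_r)\xi$.
\end{definition}

Rescaling $\xi$ shows that $\nabla_\sigma w(t,y_0)\xi$ is the derivative of $r\mapsto w(t,y_r)$ at $0$. Thus $\nabla_\sigma w$ is unique, and it equals $\partial_xw\,\sigma$ wherever $w$ is differentiable in $x$.

\subsection{Universal weights}

Let $W_s=B_{t+s}-B_t$ and $W^0_s=s$. For words $\alpha$ in the letters $0,1,\dots,m$, define the iterated It\^o integrals
\[
I_\emptyset=1,\qquad I_{\alpha j}(s)=\int_0^sI_\alpha(r)\dd W^j_r.
\]
Let $\|\alpha\|$ be the length of $\alpha$ plus its number of zeros. Then $I_\alpha(s)$ scales like $s^{\|\alpha\|/2}$.

\begin{lemma}\label{L1}
For each $\varepsilon>0$ there is a process $\pi^\varepsilon$ on $[0,\varepsilon]$, in general not adapted, such that almost surely
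\begin{equation}\label{moments}
\int_0^\varepsilon\pi_s^\varepsilon I_\alpha(s)\dd s=\mathbf 1_{\{\alpha=\emptyset\}}\qquad\text{for all }\|\alpha\|<k.
\end{equation}
Its Skorokhod integral $H_j^\varepsilon$ with respect to $W^j$ exists for $1\le j\le m$, and
\[
\Big\|\Big(\int_0^\varepsilon|\pi^\varepsilon_s|^2\dd s\Big)^{1/2}\Big\|_4+\|H_j^\varepsilon\|_2\le C(k,m)\,\varepsilon^{-1/2}.
\]
\end{lemma}

\noindent\textbf{Proof.} Let $M=(\int_0^1I_\alpha I_{\alpha'}\dd s)$, indexed by the words with $\|\alpha\|,\|\alpha'\|<k$.

\textbf{Step 1:} $\det M>0$ almost surely. For $j\ge1$, the covariation $\langle I_\alpha,W^j\rangle_s$ equals $\int_0^sI_{\alpha'}\dd r$ if $\alpha=\alpha'j$, and vanishes otherwise. Along a subsequence of the dyadic partitions, the approximating sums converge almost surely for all $\alpha$, $j$ and dyadic $s$ at once. Fix a path for which they do.

We show by induction on $l$ that the functions $I_\alpha$ of length at most $l$ are linearly independent on $[0,1]$. Suppose $\sum c_\alpha I_\alpha\equiv0$. Evaluation at $0$ gives $c_\emptyset=0$. Taking the covariation with $W^j$ and differentiating gives $\sum c_{\alpha'j}I_{\alpha'}\equiv0$, so $c_{\alpha'j}=0$ for $j\ge1$. Differentiating the remaining sum gives $c_{\alpha'0}=0$.

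\textbf{Step 2:} $1/\det M$ has all moments. Let $\tilde I_\alpha$ be the iterated integrals of $W_{r+\cdot}-W_r$. Induction on the length gives Chen's identity
\[
I_\alpha(r+s)=\sum_{\alpha=\alpha'\alpha''}I_{\alpha'}(r)\tilde I_{\alpha''}(s).
\]
Hence $I(r+s)=A_r\tilde I(s)$, where $A_r$ is triangular with unit diagonal. Split $[0,1]$ into $N$ equal intervals, and let $\tilde M_i$ be the Gram matrix of the integrals restarted on the $i$th one. Then $M\ge A\tilde M_iA^\top$ with $\det A=1$, so $\det M\ge\max_i\det\tilde M_i$.

The variables $\det\tilde M_i$ are independent and distributed as $N^{-\kappa}\det M$, where $\kappa=\sum_{\|\alpha\|<k}(\|\alpha\|+1)$. By Step 1, choose $b>0$ with $P(\det M\le b)\le1/2$. Then $P(\det M\le bN^{-\kappa})\le2^{-N}$ for all $N$, which proves the claim.

\textbf{Step 3:} The entries of $M$ lie in a finite sum of Wiener chaoses. By Step 2 and Cramer's rule, those of $M^{-1}$ belong to $\mathbb D^{1,p}$ for every $p$. Put
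\[
\pi_s^1=\sum_{\|\alpha\|<k}(M^{-1})_{\emptyset\alpha}I_\alpha(s).
\]
This process satisfies \eqref{moments}, and its $L^2[0,1]$ norm has all moments. It belongs to $\mathbb D^{1,2}(L^2[0,1])$ and is therefore Skorokhod integrable (Nualart 2006, Proposition 1.3.1). Finally let $\pi^\varepsilon_s=\varepsilon^{-1}\pi^1_{s/\varepsilon}$, with $\pi^1$ computed from the Brownian motion $\varepsilon^{-1/2}W_{\varepsilon\,\cdot}$. The assertions follow by scaling. \hfill$\Box$

\medskip
For $k=1$ the weights are simply $\pi^\varepsilon=1/\varepsilon$ and $H_j^\varepsilon=W^j_\varepsilon/\varepsilon$.

\subsection{An approximate Bismut formula}

In this subsection the data satisfy Assumptions \ref{A1} and \ref{A2} and are also \emph{smooth}: their derivatives in $(x,y,z)$ of every positive order are bounded and continuous. Let $L$ be a bound for $|\partial_x\Phi|+|\partial_xh|$.

For the rest of Section 2, $C$ denotes a quantity of the form $C_0(1+|x|)^{q_0}$. The constants $C_0,q_0$ depend only on $T$, the dimensions, the constants in the two assumptions, the size of the coefficients at the origin, and the order of the moment being estimated. They do not depend on $L$ or on the additional smoothness.

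Fix $(t,x)$ and write $h_s=h(s,X_s,Y_s,Z_s)$. Let $\nabla$ denote differentiation in the initial point $x$, and set
\[
K_s=(\nabla X_{t+s})^{-1}\sigma(t+s,X_{t+s}).
\]
We use the following facts about smooth data (Pardoux and Peng 1992; El Karoui, Peng and Quenez 1997, Section 5; Ma and Zhang 2002). The gradient $\partial_xg(t,x)=\nabla Y_t$ is jointly continuous, and $Z_s=\zeta(s,X_s)$ with $\zeta=\partial_xg\,\sigma$. The pair $(\nabla Y,\nabla Z)$ solves the linearized BSDE, so
\begin{equation}\label{lin}
\nabla Y_t=\E\Big[\nabla Y_{t+\varepsilon}+\int_0^\varepsilon\nabla h_{t+s}\dd s\Big],\qquad
\sup_s\|\nabla Y_s\|_2+\Big(\int_t^T\|\nabla h_s\|_2^2\dd s\Big)^{1/2}\le CL.
\end{equation}
For $F=X_{t+s}$ or $Y_{t+s}$, and for $F=Z_{t+s}$ at almost every $s$, the Malliavin derivative is
\begin{equation}\label{mall}
D_{t+r}F=\nabla F\,K_r,\qquad 0\le r\le s.
\end{equation}
By the chain rule, \eqref{mall} also holds for $F=h_{t+s}$ at almost every $s$.

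\begin{lemma}\label{L2}
There are deterministic matrices $c_\alpha$, with $c_\emptyset=\sigma(t,x)$, such that
\[
K_s=\sum_{\|\alpha\|<k}c_\alpha I_\alpha(s)+R_s,\qquad\|R_s\|_4\le Cs^{k/2},\quad 0\le s\le T-t.
\]
\end{lemma}

\noindent\textbf{Proof.} Let $\cE^a$ be the class of adapted processes of the form $\sum_{\|\alpha\|<a}c_\alpha I_\alpha(s)+R_s$, with deterministic $|c_\alpha|\le C$ and with $\|R_s\|_p\le Cs^{a/2}$ for every $p<\infty$. These classes decrease with $a$ and have three further properties.

(a) $\cE^a$ is closed under products. Indeed, by It\^o's formula $I_\alpha I_{\alpha'}$ is a linear combination of integrals $I_{\alpha''}$ with $\|\alpha''\|=\|\alpha\|+\|\alpha'\|$. The terms with $\|\alpha''\|\ge a$ go into the remainder.

(b) Integration against $\mathrm dW^j$ with $j\ge1$ maps $\cE^a$ into $\cE^{a+1}$, by the Burkholder-Davis-Gundy inequality. Integration against $\mathrm ds$ maps $\cE^a$ into $\cE^{a+2}$.

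(c) If $X_{t+\cdot}\in\cE^a$ and $\varphi\in\cC^a$, then $\varphi(t+\cdot,X_{t+\cdot})\in\cE^a$. This follows from (a), the definition of $\cC^a$ and the bound $\|X_{t+s}-x\|_p\le C\sqrt s$.

We have $X_{t+\cdot}\in\cE^0$. If $X_{t+\cdot}\in\cE^a$ with $0\le a\le k-1$, then (b) and (c) give $X_{t+\cdot}\in\cE^{a+1}$. Hence $X_{t+\cdot}\in\cE^k$.

The process $Q=(\nabla X_{t+\cdot})^{-1}$ belongs to $\cE^0$ and solves
\[
\dd Q=-Q\Big(\partial_x\mu-\sum_{j=1}^m(\partial_x\sigma_j)^2\Big)\dd s-\sum_{j=1}^mQ\,\partial_x\sigma_j\dd W^j.
\]
Suppose $Q\in\cE^a$ with $0\le a\le k-1$. By Assumption \ref{A2}, the stochastic integrands lie in $\cE^a$ and the drift lies in $\cE^{(a-1)^+}$. So $Q\in\cE^{a+1}$, and iteration gives $Q\in\cE^k$. Then $K\in\cE^k$ by (a) and (c). Setting $s=0$ identifies $c_\emptyset$. \hfill$\Box$

\begin{proposition}\label{P1}
For smooth data and $0<\varepsilon\le\min(1,T-t)$, the $j$th column of $\zeta$ satisfies
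\[
\Big|\zeta_j(t,x)-\E[Y_{t+\varepsilon}H_j^\varepsilon]-\int_{\varepsilon^k}^\varepsilon\E[h_{t+s}H_j^s]\dd s\Big|\le CL\,\varepsilon^{k/2}.
\]
\end{proposition}

\noindent\textbf{Proof.} Let $F$ be $Y_{t+s}$ or $h_{t+s}$. Duality, \eqref{mall}, Lemma \ref{L2} and \eqref{moments} give
\[
\E[FH_j^s]=\E\Big[\nabla F\int_0^s\pi_r^sK_re_j\dd r\Big]
=\E[\nabla F]\sigma_j(t,x)+\E\Big[\nabla F\int_0^s\pi^s_rR_re_j\dd r\Big].
\]
By Minkowski's inequality, $\|(\int_0^s|R_r|^2\dd r)^{1/2}\|_4\le Cs^{(k+1)/2}$. H\"older's inequality and Lemma \ref{L1} then yield
\begin{equation}\label{one}
\big|\E[FH_j^s]-\E[\nabla F]\sigma_j(t,x)\big|\le Cs^{k/2}\|\nabla F\|_2.
\end{equation}

Multiply the identity in \eqref{lin} by $\sigma_j(t,x)$. By the Cauchy-Schwarz inequality, the integral over $[0,\varepsilon^k]$ contributes at most $CL\varepsilon^{k/2}$. Apply \eqref{one} to $Y_{t+\varepsilon}$, and to $h_{t+s}$ for $\varepsilon^k\le s\le\varepsilon$. By the bound in \eqref{lin}, the errors add up to at most $CL\varepsilon^{k/2}$. \hfill$\Box$

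\subsection{Regularity theorem}

We now remove the additional smoothness.

\begin{theorem}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold, with $\theta=\beta-1/(k+1)>0$. Then $g$ has a continuous derivative $\zeta=\nabla_\sigma g$ on $[0,T)\times\R^d$. For every initial pair,
\begin{equation}\label{rep}
Z_s=\zeta(s,X_s)\qquad\mathrm ds\otimes\mathrm dP\text{-a.e.}
\end{equation}
For each $T'<T$ there are constants $C_0,q_0$ such that, for $t\le T'$ and $|x-x'|\le1$,
\begin{equation}\label{holder}
|\zeta(t,x)|\le C_0(1+|x|)^{q_0},\qquad|\zeta(t,x)-\zeta(t,x')|\le C_0(1+|x|)^{q_0}|x-x'|^\theta.
\end{equation}
In particular, $Z$ has a version with continuous paths on $[t,T)$.
\end{theorem}

\noindent\textbf{Proof.} Mollify the data in $(x,y,z)$ at the scales $\eta\in\{1,\frac12,\frac14,\dots\}$, using a nonnegative compactly supported kernel. The mollified data are smooth and satisfy both assumptions with uniform constants. The functions $\mu,\sigma$ change by $O(\eta)$ and the functions $\Phi,h$ by $O(\eta^\beta)$, uniformly in their arguments. We may take $L=O(\eta^{\beta-1})$. Denote the corresponding objects by $\sigma^\eta$, $g^\eta$ and $\zeta^\eta$.

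Fix $t\le T'$, $\eta'\in\{\eta,\eta/2\}$ and $|x-x'|\le\eta$. Let $(X,Y,Z)$ solve the system at scale $\eta$ from $(t,x)$, and let $(X',Y',Z')$ solve the system at scale $\eta'$ from $(t,x')$. Write $h_s,h_s'$ for the generators along these solutions. The stability estimates give $\sup_s\|X_s-X_s'\|_2\le C\eta$, and then
\[
\sup_s\|Y_s-Y'_s\|_2+\Big(\int_t^T\|h_s-h_s'\|_2^2\dd s\Big)^{1/2}\le C\eta^\beta.
\]

Proposition \ref{P1} applies to both systems with the same weights. Subtract the two formulas. Since
\[
\int_{\varepsilon^k}^\varepsilon\|H_j^s\|_2^2\dd s\le C\log(1/\varepsilon)\le C/\varepsilon,
\]
we obtain
\begin{equation}\label{balance}
|\zeta^\eta(t,x)-\zeta^{\eta'}(t,x')|\le C\big(\varepsilon^{-1/2}\eta^\beta+\varepsilon^{k/2}\eta^{\beta-1}\big).
\end{equation}
Choose $\varepsilon=\min(1,T-T')\,\eta^{2/(k+1)}$. With $C$ now depending on $T'$ as well,
\begin{equation}\label{key}
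|\zeta^\eta(t,x)-\zeta^{\eta'}(t,x')|\le C\eta^\theta.
\end{equation}

Take $x'=x$ and sum over the dyadic scales. Because $\theta>0$, the functions $\zeta^\eta$ converge locally uniformly on $[0,T)\times\R^d$ to a continuous function $\zeta$, and $|\zeta^\eta-\zeta|\le C\eta^\theta$. The case $\eta=1$ gives the first bound in \eqref{holder}. For the second, use \eqref{key} with $\eta'=\eta$ and $|x-x'|\le\eta<2|x-x'|$.

For a fixed initial pair, the mollified solutions converge in $L^2(\mathrm ds\otimes\mathrm dP)$ to the original one. Thus \eqref{rep} passes to the limit. Finally, $g^\eta\to g$ and the flows of $\sigma^\eta(t,\cdot)\xi$ converge, both locally uniformly. So \eqref{lie} passes to the limit too. \hfill$\Box$

\begin{remark}
For $\beta=1$, Assumption \ref{A1} alone gives a continuous $\zeta=\nabla_\sigma g$ satisfying \eqref{rep}. Indeed, for $x$ in a bounded set, $\|K_s-\sigma^\eta(t,x)\|_4\le\omega(s)$ with a modulus $\omega$ independent of $\eta$. The proof of Proposition \ref{P1} with $\pi^\varepsilon=1/\varepsilon$ then bounds $|\zeta^\eta-\zeta^{\eta'}|$ by $C(\varepsilon^{-1/2}\eta+\sqrt\varepsilon+\omega(\varepsilon))$ for all $\eta'\le\eta$. Hence $(\zeta^\eta)$ is locally uniformly Cauchy for $t<T$.
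\end{remark}

\section{Optimality of the Exponent}

The two terms in \eqref{balance} suggest how to build an example. A volatility of class $\cC^k$ can have size $\rho^k$ on a ball of radius $\rho$ and vanish outside it. A transient Brownian motion spends a time of order $\rho^2$ in that ball. The terminal function is then smoothed only on the scale $\rho^{k+1}$.

Write $x=(p,y)\in\R^3\times\R$, take $m=4$ and $n=1$, and consider
\begin{equation}\label{model}
\sigma(x)=\mathrm{diag}(1,1,1,a(p)),\qquad\mu=0,\qquad h=0,\qquad\Phi(x)=|y|^\beta.
\end{equation}

\begin{theorem}\label{T2}
For each $k\ge1$ there is a compactly supported function $a$ such that, for every $\beta\in(0,1]$, the data \eqref{model} satisfy Assumptions \ref{A1} and \ref{A2} and have the following properties.

(i) If $\theta>0$, then for each $t<T$ and $\theta'>\theta$, the function $\zeta(t,\cdot)$ is not $\theta'$-H\"older on any neighborhood of the origin.

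(ii) If $\theta\le0$, then no continuous function on $[0,T)\times\R^4$ satisfies \eqref{rep} for all initial pairs, and $g$ has no continuous derivative along $\sigma$.

\noindent There is also $a\in C_c^\infty(\R^3)$ such that, with $\beta=1$, the function $\zeta(t,\cdot)$ is not locally Lipschitz for any $t<T$.
\end{theorem}

\noindent\textbf{Proof.} \textbf{Step 1:} The coefficient. Fix $\chi\in C_c^\infty(\R^3)$, supported in the unit ball, with $0\le\chi\le1=\chi(0)$. For $i\ge1$, put
\[
p_i=2^{-i}e_1,\qquad\rho_i=4^{-i}/8,\qquad a_i=\rho_i^k,\qquad\ell_i=2a_i\rho_i,
\]
and define
\[
a(p)=\sum_{i\ge1}a_i\,\chi\Big(\frac{p-p_i}{\rho_i}\Big).
\]
We have $|p_i-p_j|\ge2^{-j-1}$ for $i\ne j$, so the closed balls $O_i$ of center $p_i$ and radius $\rho_i$ are disjoint.

Let $l=\lceil k\rceil-1$. The series converges in $C^l$. The derivatives of order $l$ of its terms have the same $(k-l)$-H\"older seminorm, and any two points meet at most two of the balls. Thus $D^la$ is $(k-l)$-H\"older, and both assumptions hold.

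On the open set $\{t<T,\ a(p)>0\}$, the generator of $X$ is locally uniformly elliptic with smooth coefficients. Since $g(s,X_s)$ is a martingale, $g$ agrees on small cylinders with the classical solution having the same boundary values. So $g$ is smooth on this set. There, any continuous derivative along $\sigma$ equals $\partial_xg\,\sigma$. The same is true of any continuous function satisfying \eqref{rep}, by It\^o's formula applied just after the initial time. It therefore suffices to study the last component $\zeta_4=a\,\partial_yg$ on this set.

\textbf{Step 2:} The accumulated variance. Let $V$ be a three-dimensional Brownian motion started at $p_i$, and let $N$ be an independent standard normal variable. Then
\[
g(t,p_i,y)=\E\big|y+\sqrt{A_i}\,N\big|^\beta,\qquad A_i=\int_0^{T-t}a(V_s)^2\dd s.
\]
The probability that $V$ ever hits a ball other than $O_i$ is at most
\[
\sum_{j\ne i}\frac{\rho_j}{|p_i-p_j|}\le\sum_{j\ge1}\frac{2^{-j}}4=\frac14.
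\]
The expected total time spent in $O_i$ is $\int_{|p|\le\rho_i}(2\pi|p|)^{-1}\dd p=\rho_i^2$. By Markov's inequality, this time is at most $2\rho_i^2$ with probability at least $1/2$. Consequently
\begin{equation}\label{small}
P(A_i\le\ell_i^2)\ge1/4\qquad\text{for all }i\text{ and all }t<T.
\end{equation}

\textbf{Step 3:} The oscillation. Put $\psi(s)=\E[|1+sN|^\beta-|sN|^\beta]$ for $s\ge0$. This function is continuous. It is positive because $\psi(0)=1$ and $P(|1+sN|\le r)<P(|sN|\le r)$ for $r,s>0$. Let $b=\frac14\min_{[0,1]}\psi>0$. By \eqref{small},
\[
g(t,p_i,\ell_i)-g(t,p_i,0)=\ell_i^\beta\,\E\,\psi(\sqrt{A_i}/\ell_i)\ge b\,\ell_i^\beta.
\]
Since $g$ is even in $y$, the mean value theorem gives $y_i\in(0,\ell_i)$ such that
\begin{equation}\label{osc}
\zeta_4(t,p_i,0)=0,\qquad\zeta_4(t,p_i,y_i)\ge b\,a_i\ell_i^{\beta-1}.
\end{equation}
The two points tend to the origin and are at most $\ell_i$ apart. As $\ell_i=2\rho_i^{k+1}$, we have
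\[
a_i\ell_i^{\beta-1}=2^{-k/(k+1)}\,\ell_i^\theta.
\]
This proves (i) and (ii).

For the last assertion, take $a_i=\rho_i^{\,i}$ instead, and keep $\ell_i=2a_i\rho_i$. Then $a$ is $C^\infty$, and the proof of \eqref{osc} is unchanged. For $\beta=1$, the difference quotient of $\zeta_4$ between the two points is at least $ba_i/\ell_i=b/(2\rho_i)$, which is unbounded. \hfill$\Box$

\begin{remark}
With time-dependent coefficients, \eqref{holder} is already optimal in dimension one. Take $\mu=h=0$, $\Phi(x)=|x|^\beta$ and $\sigma(t)=(t_0-t)_+^{k/2}$, where $0<t_0<T$. At time $t_0-\rho^2$ the volatility is $\rho^k$ and the remaining variance is $\rho^{2k+2}/(k+1)$, so Step 3 applies along these times. This is the volatility of Example 1 in Zhang (2005), whose blow-up range is $\theta<0$ in our notation. Theorem \ref{T1} shows that neither higher dimensions nor nonlinear Lipschitz generators move that threshold.
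\end{remark}

\section{Viscosity Solutions and Equilibria}

We return to \eqref{cost}--\eqref{ehjb}, with $Y$ scalar and with a given feedback $u^*:[0,T]\times\R^d\to U$.

\begin{assumption}\label{A3}
(i) $U$ is compact. The functions $\mu,\sigma,h,f,G,u^*$ are continuous, and $f,G$ have at most quadratic growth in $(x,y,z)$.

(ii) The closed-loop coefficients, and the coefficients obtained by fixing any $u\in U$, satisfy Assumptions \ref{A1} and \ref{A2} with $k=1$, $\beta>1/2$ and common constants.

(iii) $\sigma(t,x,u)=\sigma^*(t,x)\Lambda(t,x,u)$ for a bounded continuous matrix function $\Lambda$.
\end{assumption}

Part (iii) holds whenever the volatility is uncontrolled, however degenerate it is.

Let $u_\tau$ be the control that equals a constant $u\in U$ on $[t,t+\tau)$ and follows the feedback $u^*$ afterwards. Following Bj\"ork, Khapko and Murgoci (2017), we call $u^*$ an \emph{equilibrium} if
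\[
\liminf_{\tau\downarrow0}\frac{J(t,x;u_\tau)-v(t,x)}\tau\ge0\qquad\text{for all }t<T,\ x\in\R^d,\ u\in U.
\]
A feedback that is optimal from every initial pair, as in Xu and Yang (2022), is an equilibrium. We use the wider notion because the problem is in general time-inconsistent; see Wang, Yong and Zhou (2022).

For scalar equations, viscosity solutions have their usual meaning on $(0,T)\times\R^d$. A subsolution satisfies the inequality ``$\ge0$'' for test functions touching it from above. A supersolution satisfies ``$\le0$'' for those touching it from below.

\begin{definition}\label{D2}
Let $w_1,w_2$ be continuous on $[0,T]\times\R^d$, of polynomial growth, and equal to $G,\Phi$ at time $T$. The pair is a \emph{viscosity solution} of \eqref{ehjb} if $w_2$ has a continuous derivative along $\sigma^*$, and $w_1,w_2$ are viscosity solutions of the respective scalar equations
\[
\inf_{u\in U}\{\D^uw+f(t,x,w_2,\nabla_{\sigma^*}w_2\,\Lambda,u)\}=0,\qquad\D^*w+h^*(t,x,w_2,\nabla_{\sigma^*}w_2)=0.
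\]
\end{definition}

We need the classical comparison principle in a form that allows singular coefficients at the terminal time.

\begin{lemma}\label{L3}
Let $U$ be compact, and let $\mu,\sigma$ be continuous and uniformly Lipschitz in $x$. Let $S\le T$, and let $H(t,x,y,z,u)$ be continuous for $t<S$ and uniformly Lipschitz in $(y,z)$. Suppose that, on compact subsets of $[0,S)\times\R^d$, it is continuous in $x$ uniformly in the other variables. Let $w,w'\in C([0,S]\times\R^d)$ have polynomial growth and be a subsolution and a supersolution of
\[
\inf_{u\in U}\{\D^uw+H(t,x,w,\partial_xw\,\sigma,u)\}=0.
\]
If $w\le w'$ at time $S$, then $w\le w'$ on $[0,S]\times\R^d$.
\end{lemma}

\noindent\textbf{Proof.} Choose $q$ so that $\Psi=e^{\lambda(S-t)}(1+|x|^2)^q$ grows faster than $w$ and $w'$. Let $c$ be the Lipschitz constant of $H$. For large $\lambda$ we have $\D^u\Psi+c\Psi+c|\partial_x\Psi\,\sigma|\le0$ for all $u$. Hence $w-\kappa\Psi$ is a subsolution for each $\kappa>0$.

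This function lies below $w'$ when $|x|\ge R$ or $t\ge S'$, for suitable $R$ and $S'<S$. On the remaining bounded cylinder, the comparison theorem of Crandall, Ishii and Lions (1992, Theorem 8.2 and Example 3.6) applies after reversing time and making the usual exponential change of unknown. It shows that the order on the parabolic boundary persists inside. Now let $\kappa\downarrow0$. \hfill$\Box$

\begin{theorem}\label{T3}
Under Assumption \ref{A3}, the feedback $u^*$ is an equilibrium if and only if $(v,g)$ is a viscosity solution of \eqref{ehjb} in the sense of Definition \ref{D2}. In that case it is the only such solution for this $u^*$. The equivalence is false if $\beta>1/2$ is replaced by $\beta=1/2$.
\end{theorem}

\noindent\textbf{Proof.} Theorem \ref{T1} provides $\zeta=\nabla_{\sigma^*}g$. Put
\[
F(t,x,u)=f\big(t,x,g(t,x),\zeta(t,x)\Lambda(t,x,u),u\big).
\]
This function is continuous for $t<T$ and has polynomial growth for $t\le T'<T$. If $\sigma^*(t,x)\xi=0$, then \eqref{lie} gives $\zeta(t,x)\xi=0$. Hence $\zeta\Lambda=\zeta$ at $u=u^*(t,x)$.

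\textbf{Step 1:} The closed-loop equations. By $L^2$ stability and the growth of $f,G$, the function $v$ is continuous with at most quadratic growth. By \eqref{rep} and the Markov property, the processes
\[
g(s,X_s)+\int_t^sh^*(\cdot,g,\zeta)(r,X_r)\dd r,\qquad v(s,X_s)+\int_t^sF(r,X_r,u^*(r,X_r))\dd r
\]
are martingales under the feedback. The integrands are continuous functions of $(r,X_r)$ for $r<T$. It\^o's formula applied to test functions therefore gives
\[
\D^*g+h^*(\cdot,g,\zeta)=0,\qquad\D^*v+F(\cdot,u^*)=0
\]
in the viscosity sense. So $g$ solves the second equation of Definition \ref{D2}, and $v$ is a supersolution of the first.

\textbf{Step 2:} The effect of a deviation. Fix $t<T$, $x$ and $u$, and let $(\bar X,\bar Y,\bar Z)$ be the state under $u_\tau$. Put $\xi=\Lambda(t,x,u)W_\tau$, and solve $\dot y_r=\sigma^*(t+\tau,y_r)\xi$ with $y_0=x$. By Assumption \ref{A3}(ii)--(iii), both $\bar X_{t+\tau}$ and $y_1$ equal $x+\sigma(t,x,u)W_\tau+O(\tau)$ in $L^2$.

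Now $\bar Y_{t+\tau}=g(t+\tau,\bar X_{t+\tau})$, and $g$ is $\beta$-H\"older. Thus \eqref{lie} gives, in $L^2$,
\begin{align*}
\bar Y_{t+\tau}&=g(t+\tau,x)+\int_0^1\zeta(t+\tau,y_r)\xi\dd r+O(\tau^\beta)\\
&=g(t+\tau,x)+\bar z\,W_\tau+o(\sqrt\tau),\qquad\text{where }\bar z=\zeta(t,x)\Lambda(t,x,u).
\end{align*}
The second line uses $\beta>1/2$ and the continuity of $\zeta$. Domination follows from \eqref{holder} and the bound $|y_r|\le(1+|x|)e^{C|\xi|}$.

On $[t,t+\tau]$, compare $(\bar Y_s,\bar Z_s)$ with $(g(t+\tau,x)+\bar zW_{s-t},\bar z)$, which solves a BSDE with zero generator. The a priori estimate yields
\[
\sup_{t\le s\le t+\tau}\|\bar Y_s-g(t,x)\|_2\to0,\qquad\E\int_t^{t+\tau}|\bar Z_s-\bar z|^2\dd s\le o(\tau)+O(\tau^2).
\]
Since $f$ is continuous with quadratic growth, the expected running cost on this interval is $\tau F(t,x,u)+o(\tau)$. Therefore
\begin{equation}\label{spike}
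J(t,x;u_\tau)=\E\,v(t+\tau,\bar X_{t+\tau})+\tau F(t,x,u)+o(\tau).
\end{equation}

\textbf{Step 3:} The equivalence. Suppose $u^*$ is an equilibrium, and let a test function $\Gamma\ge v$ touch $v$ at $(t,x)$. We may assume that $\Gamma$ is a multiple of $1+|x|^2$ for large $|x|$. Then \eqref{spike} and It\^o's formula give $\D^u\Gamma(t,x)+F(t,x,u)\ge0$ for every $u$. So $v$ is a subsolution, and $(v,g)$ is a solution by Step 1.

Conversely, suppose $(v,g)$ is a solution. For each fixed $u$, the function $v$ is a subsolution of $\D^uw+F(\cdot,u)=0$. Compare it by Lemma \ref{L3} with the Feynman-Kac solution that equals $v$ at time $t+\tau<T$. This gives
\[
v(t,x)\le\E\Big[v(t+\tau,\bar X_{t+\tau})+\int_t^{t+\tau}F(s,\bar X_s,u)\dd s\Big]=J(t,x;u_\tau)+o(\tau).
\]
Hence $u^*$ is an equilibrium.

\textbf{Step 4:} Uniqueness. Let $(w_1,w_2)$ be a solution, and let $\Gamma$ touch $w_2$ at some point. Along the curves of Definition \ref{D1} through that point, $\Gamma-w_2$ has an extremum. Thus $\nabla_{\sigma^*}w_2=\partial_x\Gamma\,\sigma^*$ there. The same applies to $g$, so both functions solve
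\[
\D^*w+h^*(t,x,w,\partial_xw\,\sigma^*)=0.
\]
Lemma \ref{L3}, for the closed-loop coefficients, gives $w_2=g$. If $u^*$ is an equilibrium, then $w_1$ and $v$ solve the same equation, and Lemma \ref{L3} with $H=F$ gives $w_1=v$.

\textbf{Step 5:} The endpoint. Take the system of Theorem \ref{T2} with $k=1$ and $\beta=1/2$. Let $U$ be a single point, $G=0$ and $f=z_4^2$. The only feedback is an equilibrium. By Lemma \ref{L3}, the second component of any solution must be $g$, which has no continuous derivative along $\sigma$. So there is no solution. In fact, by \eqref{osc}, the term $f(\partial_xg\,\sigma)$ itself has no continuous extension from $\{a>0\}$. \hfill$\Box$

\section{Examples}

The first example shows what can happen without Assumption \ref{A3}(iii). Differentiability almost everywhere is then not enough.

\begin{example}
Let $d=m=1$, $U=[0,1]$, $\mu=h=G=0$, $\sigma=u$, $\Phi(x)=|x|$ and $f=z^2-u^2$. For $u^*=0$ we have $v=0$ and $g=|x|$. Both equations of \eqref{ehjb} hold classically at every $x\ne0$. At $x=0$, the term $\partial_xg\,\sigma$ has no continuous extension for $u>0$, and
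\[
J(t,0;u_\tau)=\mathrm{Var}|uW_\tau|-u^2\tau=-\frac{2u^2\tau}{\pi}.
\]
So $u^*$ is not an equilibrium.
\end{example}

Definition \ref{D2} tests the two components separately. Definition 2 of Xu and Yang (2022) instead imposes its inequalities where both components are touched from the same side at the same point. Read as usual for $t<T$, that requirement does not give uniqueness, even among functions much smoother than $C^1$.

\begin{example}
Let $d=1$, $\sigma=1$ and $\mu=h=f=G=\Phi=0$. Put
\[
\phi(x)=\sum_{j\ge1}j4^{-j}\cos(2^jx),\qquad w_2=-w_1=(T-t)\phi(x).
\]
These functions are bounded, vanish at $T$, and are $C^{1,\gamma}$ in $x$ for every $\gamma<1$. Suppose that both are touched from the same side at $(t,x)$ with $t<T$. Then $\phi$ lies between two $C^2$ functions that agree at $x$, so $\phi(x+r)=\phi(x)+\phi'(x)r+O(r^2)$.

Choose a Schwartz function $\vartheta$ such that $\int e^{\mathrm i\lambda r}\vartheta(r)\dd r$ is supported in $\lambda\in(1/2,2)$ and equals $1$ at $\lambda=1$. All moments of $\vartheta$ vanish. Hence
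\[
\tfrac12\,j4^{-j}=\Big|\int\phi(x+2^{-j}r)\vartheta(r)\dd r\Big|=O(4^{-j}),
\]
which is impossible. Thus $(w_1,w_2)$ passes the simultaneous test vacuously, although it differs from the solution $(0,0)$.
\end{example}

\section{Conclusion}

For a degenerate forward-backward system with forward smoothness of order $k$, differentiation along the noise costs exactly $1/(k+1)$ of a derivative in the worst case. For Lipschitz dynamics with a $1/2$-H\"older time dependence of the volatility, the continuity of $Z$ therefore holds for backward data of any H\"older exponent above $1/2$, and it can fail at $1/2$. Under Assumption \ref{A3}, the same threshold governs the viscosity characterization of equilibria.

We have taken the feedback as given and have not addressed the existence of equilibria. We also leave open the optimal exponent for time-homogeneous coefficients in dimensions below four.

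\begin{thebibliography}{99}

\bibitem{BKM} Bj\"ork, T., Khapko, M. and Murgoci, A. (2017). On time-inconsistent stochastic control in continuous time. \emph{Finance Stoch.} 21, 331--360.

\bibitem{CIL} Crandall, M., Ishii, H. and Lions, P.-L. (1992). User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.} 27, 1--67.

\bibitem{CD} Crisan, D. and Delarue, F. (2012). Sharp derivative bounds for solutions of degenerate semi-linear partial differential equations. \emph{J. Funct. Anal.} 263, 3024--3101.

\bibitem{EPQ} El Karoui, N., Peng, S. and Quenez, M.-C. (1997). Backward stochastic differential equations in finance. \emph{Math. Finance} 7, 1--71.

\bibitem{FP} Fournier, N. and Printems, J. (2010). Absolute continuity for some one-dimensional processes. \emph{Bernoulli} 16, 343--360.

\bibitem{FT} Fuhrman, M. and Tessitore, G. (2005). Generalized directional gradients, backward stochastic differential equations and mild solutions of semilinear parabolic equations. \emph{Appl. Math. Optim.} 51, 279--332.

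\bibitem{HM} Hairer, M. and Mattingly, J. (2006). Ergodicity of the 2D Navier-Stokes equations with degenerate stochastic forcing. \emph{Ann. of Math.} 164, 993--1032.

\bibitem{KS} Kusuoka, S. and Stroock, D. (1987). Applications of the Malliavin calculus, Part III. \emph{J. Fac. Sci. Univ. Tokyo Sect. IA Math.} 34, 391--442.

\bibitem{MZ} Ma, J. and Zhang, J. (2002). Representation theorems for backward stochastic differential equations. \emph{Ann. Appl. Probab.} 12, 1390--1418.

\bibitem{N} Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.

\bibitem{PP} Pardoux, E. and Peng, S. (1992). Backward stochastic differential equations and quasilinear parabolic partial differential equations. \emph{Lecture Notes in Control and Inform. Sci.} 176, 200--217.

\bibitem{WYZ} Wang, H., Yong, J. and Zhou, C. (2022). Optimal controls for forward-backward stochastic differential equations: time-inconsistency and time-consistent solutions. arXiv:2209.08994.

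\bibitem{XY} Xu, Y. and Yang, S. (2022). Extended dynamic programming principle and applications to time-inconsistent control. arXiv:2203.14274. Numbering refers to the revised version with this title.

\bibitem{Z04} Zhang, J. (2004). A numerical scheme for BSDEs. \emph{Ann. Appl. Probab.} 14, 459--488.

\bibitem{Z05} Zhang, J. (2005). Representation of solutions to BSDEs associated with a degenerate FSDE. \emph{Ann. Appl. Probab.} 15, 1798--1831.

\end{thebibliography}

\end{document}
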